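# When can coarse values be frozen? A sharp convergence criterion for lazy multiscale optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazy multiscale method of Richardson, Marusenko, and Friedlander refines a grid, optimizes the new values, and never changes them again. The frozen values are usually wrong, even when every subproblem is solved exactly. This paper determines when the finer scales repair these errors. For smooth, strongly convex problems on Sobolev spaces, with bound and mass constraints, the method converges from every start if and only if an explicit series diverges. The series depends on the grids and the space, but not on the objective. On dyadic grids the method succeeds in $L^2$, fails at every positive Sobolev order, and changes behaviour at logarithmic order. Faster refinement restores convergence exactly up to order $d/2$ in dimension $d$. For least squares, a frozen error decays like $I^{-0.4407\ldots}$ in the number $I$ of grid points, and the method has the optimal order for Lipschitz solutions if and only if $d\ge3$.

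**Key words.** multiscale optimization, hierarchical basis, block coordinate descent, capacity

**AMS subject classifications.** 65K10, 65N55, 41A25, 90C25

## 1. Introduction

Many optimization problems have a function as their unknown:

$$\min_f\{F(f)\mid f\in\mathcal C\}.\tag{P}$$

Richardson, Marusenko, and Friedlander [12] solve such problems on increasingly fine grids, in two ways. Their *greedy* method re-optimizes every grid value at each scale. Their *lazy* method optimizes only the newly inserted values, so that each value is final as soon as it is computed.

Their analysis of the lazy method [12, Theorem 3.6] identifies the minimizer at each scale with the samples of the continuous solution $f^*$. It also lets the free variables contract toward those samples whatever the frozen values are. Both properties can fail even for least squares (Section 2.1). The method then freezes wrong values, and no amount of work on the finest grid removes them.

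Continued refinement may still help, because the frozen points form a shrinking fraction of the grid. This paper asks: *when does the lazy method converge to $f^*$ although the values it freezes are wrong?*

Suppose that grid $s$ has $n_s=m_sn_{s-1}$ cells per side of $[0,1]^d$, and that $F$ has curvature comparable to $w(r)$ at frequency $r$. The answer is that scale $s$ acts like one descent step of length

$$\tau_s=\sum_{j=1}^{m_s}\frac{j^{d-1}}{w(jn_{s-1})},\tag{1.1}$$

and that the method corrects its errors exactly when $\sum_s\tau_s=\infty$.

### 1.1. Contributions

- *A necessary and sufficient condition* (Section 3). Theorem 3.6 proves the criterion for each individual objective, which may be nonquadratic and nonlocal. It allows bound and mass constraints, arbitrary refinement factors, and inexact inner solves.

- *Thresholds* (Section 3.4). On dyadic grids, the method corrects itself for $w(r)=\log^\alpha(e+r)$ if and only if $\alpha\le1$. One projected gradient step per scale then suffices. With the gradient penalty used in [12], no refinement rule works for $d=1$. For $d=3$, the rule $n_s=n_{s-1}^3$ works and no smaller power does.

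- *Sharp error bounds* (Section 4). Upper and lower bounds match up to a constant in the exponent (Theorem 4.1 and Proposition 4.2). For least squares the exponent is found exactly (Theorem 4.3).

**Remark 1.1 (Scope).** The objective is strongly convex and is evaluated on the piecewise multilinear reconstruction of the grid values. Quadrature is allowed if its errors are summable over the scales. The nonconvex demixing problems of [12] are not covered. At the critical order $d/2$ we prove the criterion but give no rate.

### 1.2. Related work

For least squares in one dimension, the dyadic lazy method is an *orthorecursive expansion* [9] in the Faber–Schauder system. Stepanyants and Paunov [13, 14] study convergence for this system and a modification of it. Kudryavtsev [6, 7] proves convergence and rates in $L^2$ for nonorthogonal wavelets, and Filippov and Oswald [3] show that such systems represent all of $L^p$. No novelty is claimed for this one-dimensional case, and the elementary recursion in Appendix A.8 may be known in that literature. The theory of the Kaczmarz algorithm [4, 8] characterizes convergence of an infinite sequence of projections for one fixed inner product. Our criterion is explicit, is unchanged under equivalent norms, and holds for nonlinear constrained problems.

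The lazy method is also one block Gauss–Seidel sweep in the hierarchical basis [1]. The contraction factor of a sweep through finitely many subspaces is given by Xu and Zikatanov [17], and for composite quadratic problems by Park [10]. Tai [15] treats variational inequalities. These results concern subspaces that sum to the whole space, whereas no later subspace can change a frozen value. We borrow from this theory the summation by parts used in Lemma 3.4.

Inserting points by minimizing an energy is the idea of variational subdivision [5]. Special problems have exact coarse nodal values [16] and need no correction. Finally, $1/\tau_s$ plays the role of the capacity per unit volume of the frozen points. The cubic rule for $d=3$ is the critical scaling for perforated domains found by Rauch and Taylor [11] and Cioranescu and Murat [2]. The logarithmic cutoff in Appendix A.5 adapts a standard device of that subject.

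## 2. The lazy multiscale method

We begin with an example, and then define the spaces, the constraints, and the algorithm.

### 2.1. Motivating example

Take $F(f)=\frac12\|f-f^*\|_2^2$ on $[0,1]$, with $f^*(\xi)=1-|2\xi-1|$. On the grid $\{0,1\}$ the minimizer is the constant $1/2$, so both endpoints are frozen with error $1/2$. The midpoint is then frozen at $3/4$ instead of $1$. Nevertheless, the $L^2$ error tends to zero under dyadic refinement (Theorem 4.3).

Now add $\frac\lambda2\|(f-f^*)'\|_2^2$ with $\lambda>0$. The same endpoint values are frozen, but the iterates are bounded in $H^1$ and hence equicontinuous. They cannot converge to $f^*$, even in $L^2$.

### 2.2. Spaces, grids, and constraints

Extend functions on $[0,1]^d$ evenly in each variable to the torus $(\mathbb R/2\mathbb Z)^d$, which carries normalized measure. Write $f=\sum_k\hat f(k)e^{i\pi k\cdot\xi}$, and let $|k|$ be the maximum norm.

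**Definition 2.1 (Energy space).** A *weight* is a nondecreasing function $w$ with $w(0)=1$ such that, for some $B$ and some $0\le p<3$,
$$w(\lambda r)\le B\lambda^pw(r)\qquad(\lambda,r\ge1).$$
It is *subcritical* if one can also take $p<d$. The Hilbert space $X$ has norm $\|f\|_X^2=\sum_kw(|k|)|\hat f(k)|^2$.

The *Sobolev weights* $w(r)=(1+r)^{2\sigma}$, with $0\le\sigma<3/2$, give $X=H^\sigma$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d$ and $w$.

We assume that $F:X\to\mathbb R$ has a $1$-Lipschitz gradient and is $\kappa^{-1}$-strongly convex. The constraint set is
$$\mathcal C=\Big\{f\in X\ \Big|\ f\in J\text{ a.e.},\ \int f=\mu\Big\}\neq\emptyset,$$
where $J$ is a closed interval. We allow $J=\mathbb R$, and the mass constraint may be omitted. The density recovery problem of [12, Section 2.1] has this form with $X=H^1$, after rescaling and adding $\frac12(\int f-1)^2$, which vanishes on $\mathcal C$.

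Unlike [12], we let $s$ increase with refinement. Let $n_0\ge1$ and $m_s\ge2$ be integers, put $n_s=m_sn_{s-1}$, and let $\mathcal G_s$ be the grid of spacing $1/n_s$. Let $V_s$ be the continuous piecewise multilinear functions on $\mathcal G_s$. Define
$$\mathcal C_s=\mathcal C\cap V_s,\qquad W_s=\{v\in V_s\mid v=0\text{ on }\mathcal G_{s-1}\}.$$
Thus $W_s$ is the space of free variables. A function in $V_s$ takes values in $J$ exactly when its nodal values lie in $J$. Its integral is the mean of its nodal values on the torus.

### 2.3. The algorithm

Fix $q\in[0,1)$ and tolerances $\eta_s\ge0$ with $\sum\eta_s<\infty$.

**Definition 2.2 (Lazy run).** A *run* starts at some scale $a$ from some $x_a\in\mathcal C_a$. For each $s>a$ it chooses $x_s$ in $\mathcal A_s=\mathcal C_s\cap(x_{s-1}+W_s)$ such that
$$F(x_s)-\min_{\mathcal A_s}F\le q\Big(F(x_{s-1})-\min_{\mathcal A_s}F\Big)+\eta_s.\tag{2.1}$$
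The run is *exact* if each $x_s$ minimizes $F$ on $\mathcal A_s$.

Condition (2.1) holds for any inner solver that contracts the objective gap by the factor $q$. It still holds if the solver uses a discretized objective within $\eta_s/4$ of $F$ on $\mathcal A_s$. We write $g_s=\nabla F(x_s)$ and
$$\delta_s=F(x_s)-F(f^*),\qquad\varepsilon_s=\min_{\mathcal C_s}F-F(f^*),\qquad\Gamma_s=F(x_{s-1})-\min_{\mathcal A_s}F+\eta_s.$$

## 3. Convergence to the continuous solution

The numbers $\Gamma_s$ are summable along every run. If $\sum\tau_s<\infty$, this limits how far the iterates can move. If $\sum\tau_s=\infty$, we show that a persistent error would force $\sum\Gamma_s=\infty$.

### 3.1. Estimates for the free variables

For a periodic function $v$ on $\mathcal G_s$, let $[v]_s$ be its root mean square. Let $\tilde v(k)$, for $k\in(-n_s,n_s]^d$, be its discrete Fourier coefficients, so that $[v]_s^2=\sum|\tilde v(k)|^2$.

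**Lemma 3.1 (Discrete norms).** Every periodic piecewise multilinear $v$ on $\mathcal G_s$ satisfies
$$\|v\|_X^2=\sum_kw_s(k)|\tilde v(k)|^2,\qquad w_s(k)\asymp w(|k|),\quad w_s(0)=1.$$
In particular, $\|v\|_2\asymp[v]_s$ and $\|v\|_X^2\lesssim w(n_s)[v]_s^2$. Moreover, $\bigcup_s\mathcal C_s$ is dense in $\mathcal C$, so $\varepsilon_s\downarrow0$.

*Proof.* See Appendix A.1. ∎

**Lemma 3.2 (Sampling and Poincaré inequalities).** For $v\in V_s$,
$$\max_{\xi\in\mathcal G_s}[v(\cdot+\xi)]_{s-1}^2\lesssim\|v\|_2^2+\tau_s\|v\|_X^2.$$
For $v\in W_s$, we have $\|v\|_2^2\lesssim\tau_s\|v\|_X^2$.

*Proof.* See Appendix A.2. ∎

**Lemma 3.3 (Total descent).** Along every run,
$$(1-q)\Gamma_s\le\delta_{s-1}-\delta_s+2\eta_s.\tag{3.1}$$
Hence $\sum\Gamma_s<\infty$, the sequence $\delta_s$ converges, the iterates are bounded in $X$, and $G=\sup_s\|g_s\|_X$ is finite. Furthermore, $\|g_s-g_{s-1}\|_X\le3\sqrt{\Gamma_s}$, and for any two scales $a<b$ of the run,
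$$\|x_b-x_a\|_2^2\lesssim\kappa\Big(\sum_{a<s\le b}\tau_s\Big)\Big(\sum_{a<s\le b}\Gamma_s\Big).\tag{3.2}$$

*Proof.* See Appendix A.3. ∎

### 3.2. Subcritical weights

A single scale may make no progress, because the gradient can be orthogonal to its free variables. The next lemma shows that the following scales must then make up for it. Put $\bar\tau_s=\min\{1,\tau_s\}$ and $E_s=\delta_{s-1}-\varepsilon_{s-1}$.

**Lemma 3.4 (Delayed descent).** Let $w$ be subcritical and put $\theta=2^{-(d-p)/2}$. Then
$$\sum_{t\ge s}\theta^{t-s}\Gamma_t\gtrsim\frac{\bar\tau_s}{\kappa}\min\Big\{E_s,\frac{E_s^2}{G^2}\Big\}.$$
If $J=\mathbb R$, the minimum may be replaced by $E_s$.

*Proof.* See Appendix A.4. ∎

### 3.3. The critical weight

At $\sigma=d/2$ we would have $\theta=1$, and arbitrarily many ineffective scales may separate the useful ones. We replace the geometric sum by an induction over nested ranges of scales.

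**Lemma 3.5 (Critical descent).** Let $w(r)=(1+r)^d$ with $d\in\{1,2\}$. For each run and each $R\ge1$ there are $K$ and $a_0$ with the following property. Suppose that $a_0\le a<b$, that $z\in\mathcal C_a$, and that
$$\|z-x_a\|_X\le R,\qquad r\ge\max\{\|z-x_a\|_2^2,\ n_a^{-1/2}\}.$$
Then
$$F(x_a)-F(z)\le\sum_{a<t\le b}\Gamma_t+K\Lambda^{-1/4},\qquad\text{where }\Lambda=\log\Big(1+\frac1r\sum_{a<t\le b}\tau_t\Big).$$

*Proof.* See Appendix A.5. ∎

### 3.4. The criterion

Call the method *self-correcting* for (P) if every run converges to $f^*$ in $X$. From now on, $\mathcal C$ has more than one element.

**Theorem 3.6 (Lazy multiscale convergence).** Let $w$ be a Sobolev weight or a subcritical weight.

1. If $\sum\tau_s=\infty$, then every run converges to $f^*$ in $X$.
2. If $\sum\tau_s<\infty$ and $z\in\bigcup_s\mathcal C_s$ differs from $f^*$, then every run started from $z$ at a sufficiently fine scale satisfies $\|x_s-f^*\|_2\ge\frac12\|z-f^*\|_2$ for all $s$.

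Thus the method is self-correcting if and only if $\sum\tau_s=\infty$.

*Proof.* For part 1, strong convexity gives $\|x_s-f^*\|_X^2\le2\kappa\delta_s$, so it suffices to show that $\delta_s\to0$.

If $w$ is subcritical, sum Lemma 3.4 over $s$. The left sides have a finite sum and $\sum\bar\tau_s=\infty$, so $\liminf E_s=0$. Since $\delta_s$ converges and $\varepsilon_s\to0$, we get $\delta_s\to0$.

If $\sigma=d/2$, apply Lemma 3.5 with $z$ the minimizer of $F$ on $\mathcal C_a$. These minimizers are bounded, so one $R$ serves for all $a$. Letting $b\to\infty$ gives $\delta_a-\varepsilon_a\le\sum_{t>a}\Gamma_t$, which tends to zero.

If $\sigma>d/2$, then $\tau_s\lesssim n_{s-1}^{-2\sigma}$, so the series cannot diverge.

For part 2, (3.1) bounds $\sum_{s>a}\Gamma_s$ independently of the starting scale $a$. By (3.2), $\sup_s\|x_s-z\|_2\to0$ as $a\to\infty$, uniformly over the runs. Such a $z$ exists by Lemma 3.1. ∎

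For subcritical weights, the bounds $w(jn_{s-1})\le w(n_s)\le B(m_s/j)^pw(jn_{s-1})$ give
$$\tau_s\asymp m_s^d/w(n_s).\tag{3.3}$$
For $\sigma=d/2$, (1.1) gives $\tau_s\asymp n_{s-1}^{-d}\log m_s$. The criterion therefore takes the following form.

**Corollary 3.7 (Sobolev spaces).** On $H^\sigma$, the method is self-correcting precisely in these cases:

| Order | Condition |
|---|---|
| $\sigma<d/2$ | $\sum_s n_s^{d-2\sigma}/n_{s-1}^d=\infty$ |
| $\sigma=d/2$ | $\sum_s\log(n_s/n_{s-1})/n_{s-1}^d=\infty$ |
| $\sigma>d/2$ | never |

**Corollary 3.8 (Dyadic grids).** Let $m_s=2$. The method is not self-correcting on $H^\sigma$ for any $\sigma>0$. For $w(r)=\log^\alpha(e+r)$ with $\alpha\ge0$, it is self-correcting if and only if $\alpha\le1$. In that case, which includes $L^2$, one projected gradient step per scale suffices.

*Proof.* Here $\tau_s\asymp1/w(n_s)$, which gives the first two claims. By Lemmas 3.1 and 3.2, $\|v\|_X^2\asymp w(n_s)[v]_s^2$ on $W_s$. Each subproblem therefore has condition number at most $C\kappa$ in nodal coordinates. One projected gradient step, with the reciprocal of the smoothness constant as stepsize, satisfies (2.1) with $q=1-1/(C\kappa)$. ∎

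For $0<\sigma\le d/2$, point values are not continuous on $H^\sigma$, so the obstruction of Section 2.1 is absent. The dyadic method fails at these orders because it refines too slowly.

## 4. Error comparison with a fully re-optimized approach

Re-optimizing all variables at scale $s$ attains the error $\varepsilon_s$. We now compare this with the lazy error $\delta_s$.

**Theorem 4.1 (Lazy multiscale error bound).** Let $w$ be subcritical and $\eta_s=0$. For scales $a<S$ of a run, put $T=(1-q)\kappa^{-1}\sum_{a<s\le S}\bar\tau_s$. Then $\delta_S\lesssim\varepsilon_a+\kappa G^2/T$. If $J=\mathbb R$, then
$$\delta_S\lesssim\varepsilon_a+\delta_ae^{-cT}.$$

*Proof.* See Appendix A.6. ∎

For exact runs with bounded $\tau_s$, the exponent is sharp up to a constant factor.

**Proposition 4.2 (Tightness).** For every weight, every sequence of grids, and every $\kappa\ge1$, there is an unconstrained quadratic problem with $f^*\in V_1$ and the following property. The exact run started from the minimizer on $V_0$ satisfies
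$$\|x_S-f^*\|_2\ge\prod_{s=1}^S(1+C\tau_s/\kappa)^{-1}\qquad(S\ge1).$$

*Proof.* See Appendix A.7. ∎

Thus, when $\sum\tau_s<\infty$, the method can fail even if the coarsest problem is also solved exactly. For least squares the rate can be identified.

**Theorem 4.3 (Exact least-squares exponent).** Let $F(f)=\frac12\|f-f^*\|_2^2$, without constraints, and let $n_s=2^s$. Put
$$\rho=\frac{5+\sqrt{153}}{32},\qquad\beta=-\tfrac12\log_2\rho=0.4407\ldots.$$

1. If $f^*\in V_a$, every exact run satisfies $\|x_S-f^*\|_2\asymp2^{-\beta d(S-a)}\|x_a-f^*\|_2$ for $S\ge a$.
2. For the exact run started from the minimizer on $V_0$,
$$\sup_{\operatorname{Lip}(f^*)\le1}\|x_S-f^*\|_2\asymp n_S^{-\min\{1,\beta d\}}.$$

The method therefore attains the best possible order $n_S^{-1}$ if and only if $d\ge3$.

*Proof.* See Appendix A.8. ∎

## 5. Conclusion

Whether the lazy multiscale method repairs its frozen errors is decided by the series $\sum\tau_s$. The particular objective, the bound and mass constraints, and the contraction factor of the inner solver affect only the rate. Dyadic freezing converges for problems that are well conditioned in $L^2$. Smoothness penalties require much faster refinement, and above order $d/2$ no refinement rule suffices.

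Two questions remain open here: whether the exponential bound of Theorem 4.1 holds under bound constraints, and what replaces $\tau_s$ on adaptive grids.

## Appendix A. Proofs

Unlabeled norms and inner products are those of $X$. For $\lambda>0$, smoothness gives
$$\langle\nabla F(x),v\rangle\le\frac{F(x)-F(x-\lambda v)}{\lambda}+\frac\lambda2\|v\|^2.$$
Hence, if $\Psi>0$ and $F(x)-F(x-\lambda v)\le\Psi$ for $\lambda=\min\{1,\sqrt\Psi/\|v\|\}$, then
$$\langle\nabla F(x),v\rangle\le\tfrac32\max\{\Psi,\sqrt\Psi\,\|v\|\}.\tag{A.1}$$
If the hypothesis holds for $\lambda=\sqrt\Psi/\|v\|$, the first entry of the maximum can be dropped. When we take $\Psi=\Gamma_t$, the case $\Gamma_t=0$ follows by letting $\Psi\downarrow0$.

### A.1. Proof of Lemma 3.1 (Discrete norms)

Write $n=n_s$ and $\operatorname{sinc}x=(\sin x)/x$. The Fourier transform of the hat function gives
$$\hat v(k+2nj)=\tilde v(k)\prod_i\operatorname{sinc}^2\frac{\pi(k_i+2nj_i)}{2n}\qquad(j\in\mathbb Z^d).$$
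So $w_s(k)$ is the sum over $j$ of $w(|k+2nj|)$ times the squared product. The term $j=0$ lies between $(2/\pi)^{4d}w(|k|)$ and $w(|k|)$. For $k=0$ the other terms vanish.

For $k\ne0$, each factor with $j_i\ne0$ is at most $(|k|/(n|j_i|))^2$. Also $w(|k+2nj|)\le B(3n|j|/|k|)^pw(|k|)$ for $j\neq0$. Since $p<3$, the terms with $j\ne0$ sum to at most
$$Cw(|k|)\Big(\frac{|k|}n\Big)^{4-p}\sum_j\prod_i\max\{1,|j_i|\}^{p-4}\lesssim w(|k|)\Big(\frac{|k|}n\Big)^{4-p}.\tag{A.2}$$
This proves the norm equivalence. The weight $w=1$ gives the $L^2$ statement.

The Fejér means of $f\in\mathcal C$ lie in $\mathcal C$ and converge to $f$ in $X$. For a trigonometric polynomial in $\mathcal C$, the nodal interpolant lies in $\mathcal C_s$ once $n_s$ exceeds the degree. It converges in $X$ by the formula for $\hat v$ and (A.2). ∎

### A.2. Proof of Lemma 3.2 (Sampling and Poincaré inequalities)

Write $n=n_{s-1}$. Group the frequencies of $\mathcal G_s$ into classes modulo $2n$. Each class has one member $k\in(-n,n]^d$. Its other members are of the form $l=k+2nj$, with $0<|j|\le m_s$ and $|l|\ge n|j|$. Let $\sum'$ denote the sum over these other members. Then
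$${\sum}'\frac1{w(|l|)}\lesssim\tau_s,\qquad\text{so}\qquad\Big({\sum}'|\tilde v(l)|\Big)^2\lesssim\tau_s{\sum}'w(|l|)|\tilde v(l)|^2.\tag{A.3}$$

The $k$th Fourier coefficient of $v(\cdot+\xi)$ on $\mathcal G_{s-1}$ is the sum of $\tilde v(l)e^{i\pi l\cdot\xi}$ over the class. Parseval's identity, (A.3), and Lemma 3.1 give the first claim.

If $v\in W_s$, then $\tilde v(k)=-\sum'\tilde v(l)$. The sum of $|\tilde v|^2$ over the class is then at most $2(\sum'|\tilde v(l)|)^2$. Summing (A.3) over the classes gives the second claim. ∎

### A.3. Proof of Lemma 3.3 (Total descent)

Rearranging (2.1) gives (3.1). Its consequences follow from $\delta_s\ge0$, the summability of $\eta_s$, strong convexity, and smoothness.

Let $y^*$ minimize $F$ on $\mathcal A_s$. For $y\in\mathcal A_s$ we have $\langle\nabla F(y^*),y-y^*\rangle\ge0$. The standard inequalities for smooth, strongly convex functions therefore give
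$$F(y)-F(y^*)\ge\max\Big\{\tfrac12\|\nabla F(y)-\nabla F(y^*)\|^2,\ \tfrac1{2\kappa}\|y-y^*\|^2\Big\}.$$
The left side is at most $\Gamma_s$ for both $y=x_{s-1}$ and $y=x_s$. Thus $\|g_s-g_{s-1}\|\le3\sqrt{\Gamma_s}$ and $\|x_s-x_{s-1}\|\le3\sqrt{\kappa\Gamma_s}$.

Since $x_s-x_{s-1}\in W_s$, Lemma 3.2 gives $\|x_s-x_{s-1}\|_2\lesssim\sqrt{\kappa\tau_s\Gamma_s}$. Summation and the Cauchy–Schwarz inequality give (3.2). ∎

### A.4. Proof of Lemma 3.4 (Delayed descent)

Let $z$ minimize $F$ on $\mathcal C_{s-1}$, and put $e=x_{s-1}-z$. Then
$$E_s\le\langle g_{s-1},e\rangle,\qquad\|e\|^2\le2\kappa E_s.\tag{A.4}$$

*Feasible directions.* For $t\ge s-1$, let $u_t\in V_t$ equal $e$ on $\mathcal G_{s-1}$ and vanish at the other points of $\mathcal G_t$. Thus $u_{s-1}=e$, and $v_t=u_{t-1}-u_t\in W_t$ for $t\ge s$.

We have $\int u_t=(n_{s-1}/n_t)^d\int e$, which is zero under the mass constraint. The nodal values of $x_t-u_t$ are those of $z$ on $\mathcal G_{s-1}$ and those of $x_t$ elsewhere. Hence $x_t-u_t\in\mathcal C_t$.

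The function $x_{t-1}-v_t$ equals $x_{t-1}$ on $\mathcal G_{t-1}$ and equals $x_{t-1}-u_{t-1}$ at the new points. It therefore belongs to $\mathcal A_t$. By (A.1) and the trivial bound $\langle g_{t-1},v_t\rangle\le G\|v_t\|$,
$$\langle g_{t-1},v_t\rangle\lesssim\sqrt{\Gamma_t}\,\|v_t\|+\Gamma_t^{1/3}(G\|v_t\|)^{2/3}.\tag{A.5}$$
If $J=\mathbb R$, then $\mathcal A_t$ is affine and the last term can be dropped.

*Size of the directions.* For $t\ge s$, Lemma 3.1 and (3.3) give
$$\|u_t\|^2\lesssim w(n_t)\Big(\frac{n_{s-1}}{n_t}\Big)^d\|e\|_2^2\lesssim\Big(\frac{n_s}{n_t}\Big)^{d-p}\frac{\|e\|^2}{\tau_s}.$$
Since $n_t\ge2^{t-s}n_s$, it follows that $\|u_t\|+\|v_t\|\lesssim\theta^{t-s}(\kappa E_s/\bar\tau_s)^{1/2}$.

*Summation by parts.* The gradients are bounded and $u_t\to0$, so
$$\langle g_{s-1},e\rangle=\sum_{t\ge s}\big(\langle g_{t-1},v_t\rangle+\langle g_{t-1}-g_t,u_t\rangle\big).$$
Put $Y=\sum_{t\ge s}\theta^{t-s}\Gamma_t$, so that $\Gamma_t\le\theta^{s-t}Y$. Apply (A.4), (A.5), and Lemma 3.3, and sum the geometric series:
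$$E_s\lesssim\Big(\frac{\kappa E_sY}{\bar\tau_s}\Big)^{1/2}+\Big(\frac{G^2\kappa E_sY}{\bar\tau_s}\Big)^{1/3}.$$
One of the two terms is at least $cE_s$, and solving for $Y$ proves the claim. For $J=\mathbb R$ only the first term occurs. ∎

### A.5. Proof of Lemma 3.5 (Critical descent)

In this proof, constants may depend on the problem, the run, and $R$, but not on $K$ or $a_0$. We choose $K\ge1$ first and $a_0$ afterwards.

Put $\nu_t=n_{t-1}^{-1/2}$, and call scale $t$ *active* if $\tau_t\ge\nu_t$. Since $\tau_t\asymp n_{t-1}^{-d}\log m_t$, an active scale has
$$\log m_t\gtrsim n_{t-1}^{1/2}.\tag{A.6}$$
We first split a direction into a part that is feasible at scale $t$ and a part that is very small in $L^2$.

**Lemma A.1 (Splitting).** Let $t$ be active and sufficiently large. Let $x\in\{x_{t-1},x_t\}$, and let $z\in\mathcal C_{t-1}$ lie within distance $R$ of an iterate. Then there are $y\in\mathcal A_t$ and $z'\in\mathcal C_t$ with
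$$\|y+z'-x-z\|+\|x-z'\|_2\lesssim m_t^{-1/6},$$
$$\|y-z\|+\|x-z'\|\lesssim\tau_t^{-1/2}\|x_{t-1}-z\|_2+\|x-x_{t-1}\|+m_t^{-1/6}.$$

*Proof.* Write $n=n_{t-1}$, $m=m_t$, and $\tau=\tau_t$. Products are taken at the points of $\mathcal G_t$ and then interpolated.

*The cutoff.* Let $\chi$ be the average of the normalized Fejér kernels
$$\prod_{i=1}^d\Big(\frac{\sin(\pi Nn\xi_i)}{N\sin(\pi n\xi_i)}\Big)^2$$
over the powers of two $N\in[\sqrt m,m/2]$. Then $\chi$ is even and $1/n$-periodic in each variable, takes values in $[0,1]$, and equals $1$ on $\mathcal G_{t-1}$. Each kernel has Fourier coefficients in $[0,N^{-d}]$, supported on the frequencies $2nj$ with $|j|<N$. Hence $0\le\tilde\chi(2nj)\lesssim(\log m)^{-1}(|j|+\sqrt m)^{-d}$, and
$$\int\chi\lesssim m^{-1/2},\qquad\|\chi\|^2\lesssim\frac{n^d}{\log m}\asymp\frac1\tau.$$

*Multiplication by the cutoff.* Let $D_hv=v(\cdot+h)-v$. For $d=2$, let $h$ range over the two coordinate steps of length $1/n_t$, with weights $\omega_h=n_t^2$. For $d=1$, let $h=j/n_t$ for $j\ge1$, with $\omega_h=n_t/j^2$. In both cases $\sum_h\omega_h|e^{i\pi k\cdot h}-1|^2\asymp|k|^d$ for $|k|\le n_t$. For $d=1$ this follows from $\sum_jj^{-2}\sin^2(j\phi)=\phi(\pi-\phi)/2$ on $[0,\pi]$. Thus, on $V_t$,
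$$\|v\|^2\asymp[v]_t^2+\sum_h\omega_h[D_hv]_t^2.$$
Direct summation also gives $\sum_h\omega_h\min\{1,n|h|\}^2\lesssim n^d$.

Put $[v]_*=\max_{\xi\in\mathcal G_t}[v(\cdot+\xi)]_{t-1}$. Every $1/n$-periodic $\psi$ satisfies $[\psi v]_t\le[\psi]_t[v]_*$. The product rule for $D_h$ therefore gives
$$\|\chi v\|^2\lesssim\sum_h\omega_h[\chi(\cdot+h)D_hv]_t^2+\tau^{-1}[v]_*^2.$$
We apply this in two cases.

- If $v\in W_t$, Lemma 3.2 gives $[v]_*^2\lesssim\tau\|v\|^2$. Since $0\le\chi\le1$, we get $\|\chi v\|\lesssim\|v\|$.
- If $v\in V_{t-1}$, multilinearity gives $[v]_*\lesssim\|v\|_2$ and $[D_hv]_*\lesssim\min\{1,n|h|\}\|v\|_2$. Hence $\|\chi v\|^2\lesssim(m^{-1/2}n^d+\tau^{-1})\|v\|_2^2\lesssim\tau^{-1}\|v\|_2^2$.

Set $u=\chi(x-z)$ and write $x-z=(x_{t-1}-z)+(x-x_{t-1})$. The two cases give
$$\|u\|\lesssim\tau^{-1/2}\|x_{t-1}-z\|_2+\|x-x_{t-1}\|,\qquad\|u\|_2\lesssim m^{-1/4}(1+\tau)^{1/2}\lesssim m^{-1/5}.$$
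The functions $z+u$ and $x-u$ take values in $J$, and $z+u=x$ on $\mathcal G_{t-1}$. Without a mass constraint they serve as $y$ and $z'$.

*Restoring the mass.* Since $\mathcal C$ is not a single point, we can fix $\ell_-<\mu<\ell_+$ in $J$. Let $y_\pm\in V_t$ equal $x_{t-1}$ on $\mathcal G_{t-1}$ and $\ell_\pm$ at the other grid points. Then $\int y_\pm-\mu=(1-m^{-d})(\ell_\pm-\mu)$. Lemma 3.1, applied to $y_\pm-\ell_\pm$, gives $\|y_\pm\|\lesssim n^{d/2}$. The norms of $z+u$ and $x-u$ obey the same bound.

The masses of $z+u$ and $x-u$ are $\mu+O(m^{-1/5})$. Each is corrected by a convex combination that puts weight $O(m^{-1/5})$ on $y_+$ or $y_-$. Call the results $y$ and $z'$. They lie in $\mathcal A_t$ and $\mathcal C_t$, respectively. The corrections have norm $O(nm^{-1/5})$, which is $O(m^{-1/6})$ by (A.6). ∎

We now prove Lemma 3.5 by induction on $b-a$. Since $F(x_a)-F(z)\lesssim1$, a large $K$ covers the case $\Lambda\le256$. Assume $\Lambda>256$, and put
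$$M_t=r+\sum_{a<i\le t}\tau_i,\qquad\alpha_t=\frac{\tau_t}{M_{t-1}},\qquad\bar\alpha_t=\min\{1,\alpha_t\}.$$
Then $\sum_{a<t\le b}\log(1+\alpha_t)=\Lambda$. By (3.2), $\|x_{t-1}-z\|_2^2\lesssim M_{t-1}$, so
$$\tau_t^{-1/2}\|x_{t-1}-z\|_2\lesssim\alpha_t^{-1/2}.\tag{A.7}$$
Every $y\in\mathcal A_t$ with $a<t\le b$ satisfies $F(x_a)-F(y)\le\sum_{a<i\le b}\Gamma_i$. It suffices to find one such $y$ with $F(y)-F(z)\lesssim\Lambda^{-1/4}$.

**Case 1: some $\alpha_t\ge\sqrt\Lambda$.** Then $\tau_t\ge r\ge\nu_t$, so $t$ is active. Also $\alpha_t\le\tau_tn_a^{1/2}\lesssim\log m_t$, so $m_t^{-1/6}\lesssim\alpha_t^{-1/2}$. Lemma A.1 with $x=x_{t-1}$, together with (A.7), gives $y\in\mathcal A_t$ with $\|y-z\|\lesssim\Lambda^{-1/4}$. This suffices, because $F$ is Lipschitz on bounded sets. When $b-a=1$ we are always in this case, which starts the induction.

**Case 2: all $\alpha_t<\sqrt\Lambda$.** Then $\log(1+\alpha_t)\le\sqrt\Lambda\,\bar\alpha_t$, so $\sum_{a<t\le b}\bar\alpha_t\ge\sqrt\Lambda$.

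Select scales $t_1<\dots<t_k$ in $(a,b]$ as follows. Let $t_1$ be the first active scale. Let $t_{j+1}$ be the first active $t>t_j$ with $\sum_{t_j<i\le t}\tau_i\ge\nu_{t_j}$, and stop when there is none.

An unselected scale is either inactive or belongs to an initial stretch after some $t_j$ on which the $\tau_i$ sum to less than $\nu_{t_j}$. The unselected $\tau_t$ therefore sum to at most $2\sum_{t>a}\nu_t\le7r$. Since $\alpha_t\le\tau_t/r$,
$$\sum_{j<k}\bar\alpha_{t_j}\ge\sqrt\Lambda-8\ge\tfrac12\sqrt\Lambda.$$

For $j<k$ put
$$\Psi_j=\sum_{t_j\le i\le t_{j+1}}\Gamma_i+Kn_{t_j-1}^{-1/12}.$$
For large $a_0$ we have $\sum_j\Psi_j\le1$. Hence some $j<k$ satisfies $\Psi_j\le2\bar\alpha_{t_j}/\sqrt\Lambda$. Fix this $j$, write $t=t_j$, and apply Lemma A.1 with $x=x_t$. By (A.7), the resulting points satisfy
$$\|x_t-y\|+\|x_t-z'\|\lesssim\bar\alpha_t^{-1/2}.$$

The segment from $x_t$ to $y$ lies in $\mathcal A_t$, where $F\ge F(x_t)-\Psi_j$. So (A.1) gives $\langle g_t,x_t-y\rangle\lesssim(\Psi_j/\bar\alpha_t)^{1/2}$.

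For the other direction, let $z''$ be any point of the segment from $x_t$ to $z'$ with $\|z''-x_t\|\le1$. Apply the induction hypothesis to $z''$ on the shorter range $(t,t_{j+1}]$, with $r'=m_t^{-1/4}$. This is allowed for large $a_0$, because $\|z''-x_t\|_2^2\lesssim m_t^{-1/3}$ and $n_t^{-1/2}\le r'$. By (A.6), again for large $a_0$, the corresponding logarithm satisfies
$$\Lambda'\ge\log(\nu_tm_t^{1/4})\ge n_{t-1}^{1/3}.$$
Hence $F(x_t)-F(z'')\le\Psi_j$. Since $\Psi_j\le1$, (A.1) applies and gives $\langle g_t,x_t-z'\rangle\lesssim(\Psi_j/\bar\alpha_t)^{1/2}$.

Finally, $m_t^{-1/6}\lesssim\sqrt{\Psi_j}$ by (A.6). Convexity yields
$$\begin{aligned}F(x_t)-F(z)&\le\langle g_t,x_t-y\rangle+\langle g_t,x_t-z'\rangle+G\|y+z'-x_t-z\|\\&\lesssim(\Psi_j/\bar\alpha_t)^{1/2}\lesssim\Lambda^{-1/4}.\end{aligned}$$
So $x_t\in\mathcal A_t$ is the required point. The constants in both cases are independent of $K$, so a sufficiently large $K$ closes the induction. ∎

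### A.6. Proof of Theorem 4.1 (Lazy multiscale error bound)

By (3.1), $\delta_s$ is nonincreasing. Put $\Delta_s=(1-\theta)\sum_{k\ge0}\theta^k\delta_{s+k}$. Then $(1-\theta)\delta_s\le\Delta_s\le\delta_s$, and
$$\Delta_{s-1}-\Delta_s\ge(1-\theta)(1-q)\sum_{t\ge s}\theta^{t-s}\Gamma_t.$$
Let $H_s=\max\{\Delta_s-\varepsilon_a,0\}$, so that $E_s\ge H_{s-1}$ for $s>a$. Let $\gamma_s=c(1-q)\bar\tau_s/\kappa$, with $c\le1$ sufficiently small.

If $J=\mathbb R$, Lemma 3.4 gives $H_s\le(1-\gamma_s)H_{s-1}$. Hence $H_S\le\delta_ae^{-cT}$.

In general, (A.4) implies $E_s\le2\kappa G^2$, so the minimum in Lemma 3.4 is at least $E_s^2/(2\kappa G^2)$. As long as $H_s>0$,
$$H_s\le H_{s-1}-\frac{\gamma_sH_{s-1}^2}{2\kappa G^2},\qquad\text{and so}\qquad\frac1{H_s}\ge\frac1{H_{s-1}}+\frac{\gamma_s}{2\kappa G^2}.$$
Thus $H_S\lesssim\kappa G^2/T$. Both claims follow from $\delta_S\lesssim\varepsilon_a+H_S$. ∎

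### A.7. Proof of Proposition 4.2 (Tightness)

Choose $f^*\in W_1$ with $\int f^*=1$. Put
$$Q(v)=\|v\|^2-(1-\kappa^{-1})\Big|\int v\Big|^2,\qquad F(f)=\tfrac12Q(f-f^*).$$
This $F$ satisfies the assumptions of Section 2.2. Constants belong to $V_0$, so the minimizer $x_0$ on $V_0$ has $\int x_0=1$.

Let $v_0=x_0$, and let $v_s=x_s-f^*$ for $s\ge1$. Then $v_s$ minimizes $Q$ on $V_s$ subject to $v_s=v_{s-1}$ on $\mathcal G_{s-1}$. By uniqueness and symmetry, it is also the minimizer among all complex periodic grid functions.

By Lemma 3.1, $Q$ is diagonal in the discrete Fourier basis, with entry $1/\kappa$ at frequency zero. The constraint fixes the sum of the coefficients in each class of Appendix A.2. For the class of zero, that sum is $\int v_{s-1}$. Minimizing within this class gives
$$\int v_s=\Big(1+\frac1\kappa{\sum}'\frac1{w_s(l)}\Big)^{-1}\int v_{s-1}.$$
The claim follows from (A.3) and $\|v_S\|_2\ge\int v_S$. ∎

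### A.8. Proof of Theorem 4.3 (Exact least-squares exponent)

Let $P_s$ be the $L^2$ projection onto $W_s$. For $v\in V_{s-1}$ put $Uv=v-P_sv$. This is the element of $V_s$ of least norm that agrees with $v$ on $\mathcal G_{s-1}$.

*One dimension.* On a cell with endpoint values $u$ and $u'$, the midpoint value $y$ minimizes $(u^2+uy+y^2)+(y^2+yu'+u'^2)$. Hence $y=-(u+u')/4$.

Let $Y_k$ and $Z_k$ be the means of $u^2+u'^2$ and of $uu'$ over the cells of $U^kv$. Then $|Z_k|\le Y_k/2$ and $\|U^kv\|_2^2=(Y_k+Z_k)/3\asymp Y_k$. Averaging over the two halves of each cell gives
$$Y_{k+1}=\tfrac9{16}Y_k+\tfrac18Z_k,\qquad Z_{k+1}=-\tfrac18Y_k-\tfrac14Z_k.$$
It follows that $\frac12Y_0\le Y_1\le\frac58Y_0$ and
$$16Y_{k+2}=5Y_{k+1}+2Y_k.$$
This recurrence has positive coefficients, and $\rho^k$ solves it. By induction, $Y_k\asymp\rho^kY_0$. All singular values of $U^k:V_a\to V_{a+k}$ are therefore comparable to $\rho^{k/2}$, uniformly in $a$ and $k$.

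*Higher dimensions.* The spaces $V_s$ and the restriction to the coarse grid are tensor powers of their one-dimensional versions. So is the least-norm right inverse $U$ of that restriction. Singular values multiply under tensor products, so
$$\|U^kv\|_2\asymp2^{-\beta dk}\|v\|_2.$$
If $f^*\in V_a$, then $x_S-f^*=U^{S-a}(x_a-f^*)$. This proves part 1.

*Lipschitz solutions.* Let $I_s$ denote nodal interpolation, so that $\|f^*-I_sf^*\|_2\lesssim2^{-s}$. Put $e_s=x_s-I_sf^*$. We have $x_s=x_{s-1}+P_s(f^*-x_{s-1})$ and $I_sf^*-I_{s-1}f^*\in W_s$. Therefore
$$e_s=Ue_{s-1}+P_s(f^*-I_sf^*).$$
Also $\|e_0\|_2\le\|f^*-I_0f^*\|_2$. Since $2\beta<1<3\beta$, we have $\beta d\ne1$, and
$$\|x_S-f^*\|_2\lesssim\sum_{s=0}^S2^{-\beta d(S-s)}2^{-s}\lesssim2^{-S\min\{1,\beta d\}}.$$

Two examples give the lower bound. First, let $f^*$ be a fixed nonzero, nonnegative, $1$-Lipschitz element of $W_1$. Then $x_0\ne0$ and $x_S-f^*=U^Sx_0$ for $S\ge1$, so the error is at least $c\,2^{-\beta dS}$. Second, $f^*(\xi)=\operatorname{dist}(\xi_1,2^{-S}\mathbb Z)$ is at $L^2$ distance at least $c\,2^{-S}$ from all of $V_S$, by scaling on each cell. This proves part 2, and shows that no approximation from $V_S$ has a better worst-case order than $n_S^{-1}$. ∎
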